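# Network Resonance of a Primal-Dual Algorithm for Distributed Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks whether the averaged iterates of the primal-dual algorithm of Gong and Zhang solve convex problems with coupled constraints over time-varying directed networks. We assume Lipschitz gradients, a compact decision set, Slater's condition, uniform connectivity, and nonincreasing step-sizes that are square-summable but not summable. We prove that the iterates approach a rigid rotation about a saddle point, timed by a clock that depends on both the past and the future of the network. The averages converge to a saddle point on every problem if and only if this clock has no resonant frequency. We characterize the sets of frequencies that can resonate together. They have Hausdorff dimension zero, so almost every scaling of the step-sizes works on a given problem and network, yet they can be residual. Periodic and stationary ergodic networks do not resonate. In contrast, switching between two weightings with different clock speeds defeats every regular linear averaging rule fixed in advance. Two extra scalars per message give an average that converges on every network satisfying our assumptions.

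**Keywords** Distributed optimization · Coupled constraints · Time-varying networks · Ergodic convergence · Resonance

## 1 Introduction

Primal-dual gradient iterates often circle a saddle point instead of approaching it. The classical remedy is to average them, with the step-sizes as weights. This paper determines when that remedy survives a time-varying directed network.

We consider $m$ agents that solve

$$\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad h(x)=\sum_{i=1}^m h_i(x)\in\mathcal K, \tag{DCOP}$$

where $\mathcal X\subset\mathbb R^d$, $\mathcal K=\mathbb R^p_-\times\{0_q\}$, and $f_i,h_i$ are private to agent $i$. Gong and Zhang [8] proposed a projected primal-dual algorithm for (DCOP). It mixes decisions with row-stochastic matrices and tracks gradients with column-stochastic matrices.

### 1.1 Motivations

**Example 1** For $\sigma>0$, consider

$$\min_{x\in[-1,1]}\ 0\quad\text{s.t.}\quad\sum_{i=1}^m\frac{\sigma x}{m}=0. \tag{$P_\sigma$}$$

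The Lagrangian is $\mathcal L(x,\lambda)=\sigma\lambda x$, and its only saddle point is the origin. Theorem 4.1 of [8] asserts that the iterates converge to a saddle point. We show that this assertion fails for $(P_\sigma)$ on every network. Theorem 4.2 of [8] bounds $\mathcal L(\tilde x,\lambda^*)-\mathcal L(x^*,\tilde\lambda)$ at the averages, but here that quantity is identically zero. It is therefore open whether the averages even become feasible.

**Example 2** The experiments of [8] use 100 agents and degree-based weights on several graphs, including a circle and a star. On either graph alone, the averages solve $(P_1)$. Under a suitable switching between the two, the averaged decision converges to an infeasible point (Sect. 5). The agents move almost twelve times faster on the star, so the average overweights the part of the orbit travelled on the circle.

### 1.2 Related Work

Ergodic convergence of the centralized Arrow–Hurwicz iteration [2] is classical [4]. The distributed saddle point methods of [12, 15] use balanced weights, for which the effect in Example 2 is absent. Other methods obtain convergence from a reflected step on a fixed undirected graph [14], or from strong convexity [10].

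Row- and column-stochastic tracking on time-varying graphs was analyzed in [16, 20] for strongly convex minimization. There the network multiplies the step-size by a varying factor, and positive bounds on that factor suffice. Wang et al. [21] showed that time variation can destroy the linear speedup of the stochastic version. To our knowledge, the effect of this factor on averaged saddle point iterates has not been studied.

Several of our tools have classical origins. Contraction semigroups act isometrically on their limit sets [6], and saddle flows have linear limiting dynamics [9]. Comparing square-summable discretizations with a flow follows [1, 11]. Testing weighted averages against exponentials goes back to Wiener and Wintner [22]. Our dimension bound is an analogue of a theorem of Erdős and Taylor [7] on equidistribution, and our periodic test is in the spirit of Livšic [13].

Under Assumptions 2.1, 2.2 and 3.1 below, the contributions are as follows.

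1. We describe the asymptotic motion of the unmodified algorithm, projections included, and obtain a necessary and sufficient condition for its averages to converge to a saddle point (Theorems 4.1 and 4.2).
2. We determine exactly which sets of frequencies can resonate together, and which families of strongly connected weightings are safe under arbitrary switching. For the other families, no regular linear averaging rule fixed in advance works (Theorems 4.3–4.5).
3. We give a locally computable average that always converges, with rates for objective error and constraint violation (Theorem 4.6).

Section 2 states the assumptions, and Sect. 3 introduces the network clock. Section 4 proves the main results, Sect. 5 works out Example 2, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notions and Notations

Agents' vectors are stacked as rows. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\mathbf 1$ is the all-ones vector, and $\mathrm i=\sqrt{-1}$. The constant $C$ may change from line to line.

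**Definition 2.1** (Thin set) A set $E\subset(0,\infty)$ is *thin* if there are sets $U_{M,j}$, $M,j\ge1$, each a union of at most $M$ intervals of length at most $2^{-j}$, such that

$$E\subset\bigcup_{M}\ \limsup_{j\to\infty}U_{M,j}.$$

Thin sets have Hausdorff dimension zero, because $\sum_jM2^{-js}<\infty$ for all $s>0$. They can nevertheless be residual. Indeed, if the $U_{1,j}$ are open intervals centered along a dense sequence, then $\limsup_jU_{1,j}$ is a dense $G_\delta$.

**Definition 2.2** (Averaging rule) A *regular linear averaging rule* is a real array $(w_{n,k})$ with $\sum_kw_{n,k}=1$, $\sup_n\sum_k|w_{n,k}|<\infty$, and $\lim_nw_{n,k}=0$ for each $k$.

This includes uniform averages, step-size-weighted averages, and the tail averages of [8].

### 2.2 Assumptions and Saddle Point Problem

**Assumption 2.1** (Network) The matrices $A_k$ are row-stochastic and the matrices $B_k$ are column-stochastic. Both are positive exactly on the edges of a directed graph $\mathcal G_k$ with self-loops, and their positive entries are at least $\underline a>0$. For some integer $N_0$, the union of any $N_0$ consecutive graphs is strongly connected.

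A *network* means a sequence $(A_k,B_k)_{k\ge0}$ satisfying this assumption.

**Assumption 2.2** (Problem) The set $\mathcal X$ is compact and convex. The functions $f_i$ and the first $p$ components of $h_i$ are convex, with Lipschitz gradients on $\mathcal X$. The last $q$ components of $h_i$ are affine. Some point of $\operatorname{ri}\mathcal X$ is mapped by $h$ into $\operatorname{ri}\mathcal K$.

Let $\mathcal L(x,\lambda)=f(x)+\lambda^\top h(x)$, and let $f^*$ be the optimal value. Optimal multipliers $\lambda=(\lambda^I,\lambda^E)$ exist, and their inequality parts $\lambda^I$ are bounded [18, Lemma 1]. Fix $r_0$ strictly above this bound, and put

$$Q=\{\lambda\in\mathbb R^p_+\times\mathbb R^q:\|\lambda^I\|\le r_0\},\qquad\Omega=\mathcal X\times Q.$$

The added bound is inactive at every optimal multiplier, so it does not change the set $\Omega^*$ of saddle points. For $\omega=(x,\lambda)$, define

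$$F_i(\omega)=\big(\nabla f_i(x)+\nabla h_i(x)\lambda,\,-h_i(x)\big),\qquad F=\sum_iF_i.$$

These maps are monotone and Lipschitz on $\Omega$. A point $\omega^*\in\Omega$ belongs to $\Omega^*$ if and only if $\langle F(\omega^*),z-\omega^*\rangle\ge0$ for all $z\in\Omega$.

## 3 Design of Distributed Averaging

### 3.1 Primal-Dual Gradient Tracking

Let $\mathbf F(\omega)$ have rows $F_i(\omega_i)$. Starting from $\omega_i^0\in\Omega$ and $\eta^0=\mathbf F(\omega^0)$, the algorithm of [8] is

$$\omega^{k+1}=P_\Omega(A_k\omega^k-\alpha_k\eta^k),\qquad \eta^{k+1}=B_k\eta^k+\mathbf F(\omega^{k+1})-\mathbf F(\omega^k), \tag{3.1}$$

where the projection acts on each row.

**Assumption 3.1** The step-sizes are positive and nonincreasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

The usual averages are

$$\tilde\omega_i^n=\frac1{T_n}\sum_{k<n}\alpha_k\omega_i^k,\qquad T_n=\sum_{k<n}\alpha_k.$$

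### 3.2 The Network Clock

Let $\pi_k^\top$ be the common row of $\lim_nA_n\cdots A_k$, and set $v_0=\mathbf 1/m$, $v_{k+1}=B_kv_k$. Define

$$\theta_k=\pi_{k+1}^\top v_k,\qquad\gamma_k=\alpha_k\theta_k,\qquad\tau_n=\sum_{k<n}\gamma_k.$$

By Lemma C.1, $\delta\le\theta_k\le1$ for some $\delta>0$. We call $\tau_n$ the *network clock*. It does not depend on the problem. The vector $v_k$ depends on the past of the network, and $\pi_{k+1}$ on its future.

**Definition 3.1** (Resonance set) For a given network and step-sizes, let

$$R_n(\sigma)=\frac1{T_n}\sum_{k<n}\alpha_ke^{\mathrm i\sigma\tau_k},\qquad\mathcal Z=\{\sigma>0:R_n(\sigma)\not\to0\}.$$

An integral form is useful. Put $g(s)=1/\theta_k$ on $[\tau_k,\tau_{k+1})$ and $G_t(\sigma)=\int_0^tg(s)e^{\mathrm i\sigma s}ds$. Then $\int_0^{\tau_n}g=T_n$, and square-summability gives $G_{\tau_n}(\sigma)=T_nR_n(\sigma)+O(1)$. Hence

$$\sigma\in\mathcal Z\iff G_t(\sigma)\ne o(t). \tag{3.2}$$

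On a periodic network, $\theta_k$ converges geometrically to a periodic sequence, by Lemma C.2. We call the mean of that sequence the *speed* of the network.

**Definition 3.2** (Family) A *family* is a set of pairs $(A,B)$, each satisfying Assumption 2.1 with $N_0=1$ and a common $\underline a$. It *has one speed* if all periodic sequences drawn from it have the same speed.

Although the clock depends on the future, agents can estimate it causally. The following procedure leaves (3.1) unchanged and adds two scalars to each message.

**Algorithm 1** (Clock-weighted averaging). Set $t^0=0$ and $v_0=\mathbf 1/m$.

1. At iteration $k$, perform (3.1).
2. Update $t^{k+1}=A_kt^k+\alpha_kv_k$ and $v_{k+1}=B_kv_k$.
3. After $n\ge1$ iterations, agent $i$ outputs
$$\hat\omega_i^n=(\hat x_i^n,\hat\lambda_i^n)=P_\Omega\Big(\frac1{t_i^n}\sum_{k<n}(t_i^{k+1}-t_i^k)\,\omega_i^k\Big).$$

The recursion for $v_k$ is the push-sum weight recursion [17]. Rescaling $v_0$ does not change the output, so agents need not know $m$.

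## 4 Convergence Analysis

Assumptions 2.1, 2.2 and 3.1 hold throughout. With $\rho\in(0,1)$ from Lemma C.1, write

$$\bar\omega^k=\pi_k^\top\omega^k,\qquad\Gamma_k=1+\|\bar\omega^k\|,\qquad e_k=\|\omega^k-\mathbf 1\bar\omega^k\|+\|\eta^k-v_kF(\bar\omega^k)\|,$$

$$\epsilon_k=e_0\rho^{k/2}+\sum_{s\le k}\rho^{(k-s)/2}\alpha_s.$$

Then $\alpha_k\le\epsilon_k$, and Young's convolution inequality gives $\sum_k\epsilon_k^2\le C(e_0^2+\sum_k\alpha_k^2)$.

**Lemma 4.1** *There is a constant $C$, depending only on the problem, on $m,N_0,\underline a$, and on upper bounds for $\alpha_0$ and $e_0$, such that*

$$\|\eta^k\|\le C\Gamma_k,\qquad\|\bar\omega^{k+1}-\bar\omega^k\|\le C\min\{1,\alpha_k\Gamma_k\},$$

$$e_k+\|\omega^{k+1}-\omega^k\|\le C\Gamma_k\epsilon_k,\qquad|t_i^k-\tau_k|\le C\epsilon_k.$$

*Proof* See Appendix A. □

**Lemma 4.2** *The iterates are bounded. For $z$ in any bounded subset of $\Omega$,*

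$$\|\bar\omega^{k+1}-z\|^2\le\|\bar\omega^k-z\|^2-2\gamma_k\langle F(\bar\omega^k),\bar\omega^k-z\rangle+C\epsilon_k^2. \tag{4.1}$$

*Proof* See Appendix A. □

**Theorem 4.1** *For each problem there is a skew-symmetric matrix $J$ with the following property. For every network, step-size sequence and initial point, there are $\omega^*\in\Omega^*$ and $\xi\in\operatorname{ran}J$ such that*

$$\omega_i^k=\omega^*+e^{-\tau_kJ}\xi+o(1),\qquad i=1,\dots,m. \tag{4.2}$$

*Moreover, $\Omega^*\subset\omega^*+\ker J$.*

*Proof* Translate a fixed saddle point to the origin. Let $S(t)$ be the projected saddle flow of Lemma C.3. It leaves each compact set $K_r=\{z\in\Omega:\|z\|\le r\}$ invariant.

*Step 1: Construct $J$.* Put $\mathcal R_r=\bigcap_{t\ge0}S(t)K_r$. The sets in this intersection are compact and nested. Hence $S(t)\mathcal R_r=\mathcal R_r$, and every trajectory in $K_r$ approaches $\mathcal R_r$.

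By Lemma C.4, $S(t)$ is an isometry on each $\mathcal R_r$, and therefore on the increasing union $\mathcal R=\bigcup_r\mathcal R_r$. It fixes the origin, so it preserves inner products on $\mathcal R$ and extends uniquely to an orthogonal map of $\operatorname{span}\mathcal R$. These extensions form a continuous semigroup, so they equal $e^{-tJ}$ for a skew-symmetric $J$. Set $J=0$ on $\mathcal R^\perp$. Saddle points are fixed by the flow, which gives $\Omega^*\subset\ker J$.

*Step 2: Compare the iterates with the flow.* Choose $r$ with $\bar\omega^k\in K_r$ for all $k$. Fix $n$, and put $z_k=S(\tau_k-\tau_n)\bar\omega^n$ for $k\ge n$. Apply (C.1) with $y=\bar\omega^{k+1}$ over a time interval of length $\gamma_k$. The flow has bounded speed on $K_r$, the map $F$ is Lipschitz, and $\|\bar\omega^{k+1}-\bar\omega^k\|\le C\alpha_k$. Therefore

$$\|z_{k+1}-\bar\omega^{k+1}\|^2\le\|z_k-\bar\omega^{k+1}\|^2+2\gamma_k\langle F(\bar\omega^k),\bar\omega^k-z_k\rangle+C\alpha_k^2.$$

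Adding (4.1) with $z=z_k$ cancels the inner products. Summation gives

$$\sup_{k\ge n}\|\bar\omega^k-S(\tau_k-\tau_n)\bar\omega^n\|^2\le C\sum_{k\ge n}\epsilon_k^2. \tag{4.3}$$

*Step 3: Identify the limit.* Given $\varepsilon>0$, choose $n$ so that the right side of (4.3) is below $\varepsilon^2$. Then choose $t$ and $y\in\mathcal R_r$ with $\|S(t)\bar\omega^n-y\|<\varepsilon$. By nonexpansiveness, for all large $k$,

$$\|e^{\tau_kJ}\bar\omega^k-e^{(\tau_n+t)J}y\|<2\varepsilon.$$

Thus $e^{\tau_kJ}\bar\omega^k$ is a Cauchy sequence, and its limit $y_\infty$ lies in $\mathcal R_r$. Write $y_\infty=\omega^*+\xi$ with $\omega^*\in\ker J$ and $\xi\in\operatorname{ran}J$. Since $e_k\to0$, (4.2) follows.

The time averages of the trajectory $S(t)y_\infty$ converge to $\omega^*$, so $\omega^*\in\Omega$. Dividing (C.1) by the elapsed time gives $\langle F(y),\omega^*-y\rangle\le0$ for all $y\in\Omega$. Minty's lemma yields $\omega^*\in\Omega^*$. □

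Let $\Sigma$ be the finite set of $\sigma>0$ for which $\mathrm i\sigma$ is an eigenvalue of $J$. We call these the *frequencies* of the problem. Let $\xi_\sigma$ be the component of $\xi$ in $\ker(J^2+\sigma^2I)$. If $\Sigma$ is empty, the iterates themselves converge.

**Theorem 4.2** (a) *For every agent $i$,*

$$\operatorname{dist}(\tilde\omega_i^n,\Omega^*)^2=\sum_{\sigma\in\Sigma}|R_n(\sigma)|^2\|\xi_\sigma\|^2+o(1). \tag{4.4}$$

*If $\Sigma\cap\mathcal Z=\emptyset$, then $\tilde\omega_i^n\to\omega^*$.*

(b) *For $(P_\sigma)$ one has $\Sigma=\{\sigma\}$. If all agents start at $(0,\Lambda)$ with $\Lambda$ large enough, then $\|\xi\|\ge1/4$. The threshold for $\Lambda$ depends only on $\sigma,m,N_0,\underline a$ and the step-sizes.*

*Consequently, the averages converge to a saddle point for every problem and initial point if and only if $\mathcal Z=\emptyset$.*

*Proof* (a) By (4.2), $\tilde\omega_i^n=\omega^*+\zeta_n+o(1)$, where

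$$\zeta_n=T_n^{-1}\sum_{k<n}\alpha_ke^{-\tau_kJ}\xi\in\operatorname{ran}J.$$

On $\ker(J^2+\sigma^2I)$ we have $e^{-\tau J}=\cos(\sigma\tau)I-\sin(\sigma\tau)J/\sigma$. These subspaces are orthogonal, so $\|\zeta_n\|^2$ equals the sum in (4.4). Since $\Omega^*\subset\omega^*+\ker J$, the distance from $\omega^*+\zeta_n$ to $\Omega^*$ is $\|\zeta_n\|$.

(b) Identify $(x,\lambda)$ with $x+\mathrm i\lambda$, so that $F(\omega)=-\mathrm i\sigma\omega$. The flow rotates the unit disc at angular velocity $\sigma$. Hence $\Sigma=\{\sigma\}$, and (4.2) reads

$$\omega_i^k=e^{\mathrm i\sigma\tau_k}\xi+o(1). \tag{4.5}$$

The stated initial point has $e_0=0$, so the constant of Lemma 4.1 is independent of $\Lambda$. Since $\|\bar\omega^{k+1}-\bar\omega^k\|\le C$, we have $\|\bar\omega^k\|>1$ up to a time $k_0$ that tends to infinity with $\Lambda$. Let $k\ge k_0$, with $k_0$ large.

If $\|\bar\omega^k\|>1/2$, then $\|\bar\omega^{k+1}\|\ge(1-3C\alpha_k)\|\bar\omega^k\|\ge3/8$. If $\|\bar\omega^k\|\le1/2$, then Lemma 4.1 shows that no projection is active, and

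$$\bar\omega^{k+1}=(1+\mathrm i\sigma\gamma_k)\bar\omega^k+O(\epsilon_k^2).$$

In this case $\|\bar\omega^{k+1}\|\ge\|\bar\omega^k\|-C\epsilon_k^2$. Together the two cases give $\|\bar\omega^k\|\ge3/8-C\sum_{s\ge k_0}\epsilon_s^2\ge1/4$ for all $k$. Thus $\|\xi\|\ge1/4$, and the last assertion follows from (4.4). □

We next bound the size of the resonance set.

**Theorem 4.3** *The set $\mathcal Z$ is always thin. Fix a problem, a network and $(\alpha_k)$. For all $c>0$ outside a set of Hausdorff dimension zero, the averages obtained with step-sizes $c\alpha_k$ converge to a saddle point from every initial point.*

*Proof* For $\varepsilon\in(0,1/4]$, let $\mathcal Z_\varepsilon$ consist of the $\sigma>0$ with $|G_t(\sigma)|>2\varepsilon t$ for arbitrarily large $t$. By (3.2), $\mathcal Z=\bigcup_{l\ge4}\mathcal Z_{1/l}$.

Put $K=\lceil1/(\varepsilon\delta)\rceil$, and consider the grid $t=2^j(1+l/K)$, $0\le l<K$. Since $g\le1/\delta$, rounding a time down to a grid point $t$ changes $G$ by at most $\varepsilon t$. Thus every point of $\mathcal Z_\varepsilon$ belongs to

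$$Y_t=\{\sigma\in\mathbb R:|G_t(\sigma)|>\varepsilon t\}$$

for infinitely many grid points $t$.

Differentiation and Plancherel's theorem give

$$|\partial_\sigma G_t|\le\frac{t^2}{2\delta},\qquad\int_{\mathbb R}|G_t(\sigma)|^2d\sigma\le\frac{2\pi t}{\delta^2}.$$

By the first bound, $|G_t|\ge\varepsilon t/2$ within distance $\varepsilon\delta/t$ of $Y_t$. By the second, a $(2\varepsilon\delta/t)$-separated subset of $Y_t$ has at most $4\pi(\varepsilon\delta)^{-3}$ points. A maximal such subset covers $Y_t$ with intervals of length $4\varepsilon\delta/t\le2^{-j}$.

Collecting the $K$ grid points of each dyadic scale gives a number of intervals independent of $j$. Hence $\mathcal Z$ is thin.

Replacing $\alpha_k$ by $c\alpha_k$ replaces $R_n(\sigma)$ by $R_n(c\sigma)$ and leaves $\Sigma$ unchanged. By Theorem 4.2, the exceptional values of $c$ lie in the finite union $\bigcup_{\sigma\in\Sigma}\sigma^{-1}\mathcal Z$. □

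**Theorem 4.4** *In each of the following cases, $\mathcal Z=\emptyset$ for all step-sizes satisfying Assumption 3.1.*

(a) *The network is periodic, or all $A_k$ are doubly stochastic, or all $B_k$ are.*

(b) *The network is drawn from a family with one speed, with arbitrary switching.*

(c) *The network is a stationary ergodic process satisfying Assumption 2.1 with deterministic constants. Here the conclusion holds almost surely.*

*Proof* Put $\theta_k^N=N^{-1}\sum_{l<N}\theta_{k+l}$. We first show that it suffices to find $\bar\theta>0$ with

$$\lim_{N\to\infty}\limsup_{n\to\infty}\frac1n\sum_{k<n}|\theta_k^N-\bar\theta|=0. \tag{4.6}$$

The sequence $b_k=\alpha_ke^{\mathrm i\sigma\tau_k}$ has total variation at most $\alpha_0+\sigma\sum_k\alpha_k^2$. Summation by parts gives $\sum_{k<n}b_k(\theta_k-\theta_k^N)=O(N)$, uniformly in $n$. Also,

$$\sum_{k<n}b_k\theta_k=\int_0^{\tau_n}e^{\mathrm i\sigma s}ds+O(1)=O(1).$$

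Therefore

$$\bar\theta\limsup_n|R_n(\sigma)|\le\limsup_n\frac1{T_n}\sum_{k<n}\alpha_k|\theta_k^N-\bar\theta|.$$

Since the steps are nonincreasing, another summation by parts bounds the right side by the inner limit in (4.6). Letting $N\to\infty$ gives $R_n(\sigma)\to0$.

In case (a), $\theta_k$ is asymptotically periodic or equals $1/m$, so (4.6) holds.

In case (b), repeat any window of $N$ consecutive pairs periodically. The resulting network has the common speed $\bar\theta$. Compare the original window with a late period of this network. By Lemma C.2, the two sums of $\theta_k$ differ by a constant independent of $N$. Thus $|\theta_k^N-\bar\theta|\le C/N$ for every $k$.

In case (c), extend the process to negative times and start the recursion for $v_k$ at $-\infty$. This gives a stationary ergodic sequence $\theta'_k$ with $|\theta_k-\theta_k'|\le C\rho^k$. Let $\bar\theta=\mathbb E\theta_0'$. By Birkhoff's theorem, the inner limit in (4.6) is almost surely $\mathbb E|N^{-1}\sum_{l<N}\theta_l'-\bar\theta|$. This tends to zero by the mean ergodic theorem. □

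The converse results rest on the fact that two speeds suffice to prescribe the clock.

**Lemma 4.3** *Suppose that a family contains periodic sequences with speeds $\theta_-<\theta_+$. Let $g_*$ be measurable, with values in a compact subset of $(1/\theta_+,1/\theta_-)$. For any given step-sizes, some network drawn from the family satisfies*

$$\int_0^t(g-g_*)\,ds\to0\qquad(t\to\infty). \tag{4.7}$$

*Proof* See Appendix B. □

**Theorem 4.5** *Fix the step-sizes and a family that does not have one speed.*

(a) *Every thin set is contained in the resonance set of some network drawn from the family.*

(b) *For every regular linear averaging rule, there are a network drawn from the family and an initial point for $(P_1)$ such that $\sum_kw_{n,k}\omega_i^k$ does not converge to the saddle point, for any $i$.*

*Proof* Choose $\bar g>0$ and $a\in(0,1)$ with $\bar g(1\pm a)\in(1/\theta_+,1/\theta_-)$.

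(a) Let $E$ be thin, with sets $U_{M,j}$ as in Definition 2.1. Partition $[2^j,2^{j+1})$ into intervals $H_{M,j,l}$ of length $2^{j-M}/M$, where $M\ge1$ and $1\le l\le M$. On $H_{M,j,l}$, put

$$g_*(s)=\bar g(1+a\cos\sigma's),$$

where $\sigma'$ is a positive point of the $l$-th interval of $U_{M,j}$. If there is no such point, take $\sigma'=1$. Put $g_*=\bar g$ on $[0,2)$.

Fix $\sigma\in E$. For some $M$ and infinitely many $j$, there is an interval $H=H_{M,j,l}$ whose frequency satisfies $|\sigma-\sigma'|\le2^{-j}$. The phase $(\sigma-\sigma')s$ varies by at most $1/2$ on $H$. Hence

$$\Big|\int_Hg_*(s)e^{\mathrm i\sigma s}ds\Big|\ge\frac{\bar ga}2\Big|\int_He^{\mathrm i(\sigma-\sigma')s}ds\Big|-\frac C\sigma\ge\frac{\bar ga}{4}\,\frac{2^{j-M}}M-\frac C\sigma.$$

It follows that $\int_0^tg_*e^{\mathrm i\sigma s}ds\ne o(t)$. Take the network of Lemma 4.3. Integration by parts and (4.7) give $\int_0^t(g-g_*)e^{\mathrm i\sigma s}ds=o(t)$. By (3.2), $\sigma\in\mathcal Z$.

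(b) Let $\kappa(\psi)=\psi+a\sin\psi$ and $u=\exp(\mathrm i\kappa^{-1})$. The function $u$ is Lipschitz and $2\pi$-periodic, with mean

$$\frac1{2\pi}\int_0^{2\pi}e^{\mathrm i\psi}(1+a\cos\psi)\,d\psi=\frac a2.$$

The functions $W_n(y)=\sum_kw_{n,k}u(T_k/\bar g+y)$ are uniformly bounded and also have mean $a/2$. By the reverse Fatou lemma, some $y$ satisfies $\limsup_n|W_n(y)|\ge a/2$.

Put $\varphi=\kappa^{-1}(y)$, and apply Lemma 4.3 to $g_*(s)=\bar g(1+a\cos(s+\varphi))$. At $t=\tau_k$, (4.7) gives

$$\kappa(\tau_k+\varphi)=T_k/\bar g+y+o(1).$$

Therefore $e^{\mathrm i\tau_k}=e^{-\mathrm i\varphi}u(T_k/\bar g+y)+o(1)$. Use the initial point of Theorem 4.2(b). Regularity of the rule and (4.5) yield

$$\limsup_n\Big\|\sum_kw_{n,k}\omega_i^k\Big\|\ge\frac a2\|\xi\|\ge\frac a8.\qquad\square$$

Theorems 4.3 and 4.5 show that a set lies in some resonance set exactly when it is thin. In particular, there is a single network on which, for a residual set of $c$, the averages with step-sizes $c\alpha_k$ fail on $(P_1)$ from some initial point. Theorems 4.4 and 4.5 show that a family is safe under arbitrary switching exactly when it has one speed.

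Algorithm 1 escapes Theorem 4.5(b) because its weights depend on the network.

**Theorem 4.6** *For every network and every agent $i$, Algorithm 1 satisfies $\hat\omega_i^n\to\omega^*$ and*

$$|f(\hat x_i^n)-f^*|+\operatorname{dist}(h(\hat x_i^n),\mathcal K)=O(1/T_n).$$

*For $\alpha_k=c/(k+1)^{1/2+\beta}$ with $\beta\in(0,1/2)$, the rate is $O(n^{-1/2+\beta})$.*

*Proof* Define $\check\omega^n=(\check x^n,\check\lambda^n)=\tau_n^{-1}\sum_{k<n}\gamma_k\bar\omega^k\in\Omega$, and let $d_k=t_i^k-\tau_k$. Summation by parts and Lemmas 4.1 and 4.2 give

$$\sum_{k<n}(d_{k+1}-d_k)\omega_i^k=d_n\omega_i^n-\sum_{k<n}d_{k+1}(\omega_i^{k+1}-\omega_i^k)=O(1).$$

Likewise, $\sum_{k<n}\gamma_k(\omega_i^k-\bar\omega^k)=O(1)$. Hence $\|\hat\omega_i^n-\check\omega^n\|=O(1/T_n)$, and it suffices to treat $\check\omega^n$. Since

$$\sum_{k<n}\gamma_ke^{-\tau_kJ}\xi=\int_0^{\tau_n}e^{-sJ}\xi\,ds+O(1)=O(1),$$

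Theorem 4.1 gives $\check\omega^n\to\omega^*=(x^*,\lambda^*)$.

Sum (4.1) with $z=(x^*,\lambda)$. Convexity-concavity and $\mathcal L(x^*,\check\lambda^n)\le f^*$ give

$$\mathcal L(\check x^n,\lambda)-f^*\le C/T_n, \tag{4.8}$$

uniformly for $\lambda$ in a bounded subset of $Q$.

Let $D_n=\operatorname{dist}(h(\check x^n),\mathcal K)$. Choose $u_n\in\mathbb R^p_+\times\mathbb R^q$ with $\|u_n\|\le1$ and $u_n^\top h(\check x^n)=D_n$. For a fixed small $\nu>0$, the point $\lambda^*+\nu u_n$ lies in $Q$. Inserting it in (4.8) and using $\mathcal L(\check x^n,\lambda^*)\ge f^*$ gives $\nu D_n\le C/T_n$. Finally, (4.8) with $\lambda=0$ and the same saddle inequality give

$$-\|\lambda^*\|D_n\le f(\check x^n)-f^*\le C/T_n.\qquad\square$$

## 5 An Explicit Example

This section evaluates Example 2 analytically. On an undirected graph with degrees $d_i$, self-loops included, use the weights $A_{ij}=1/d_i$ and $B_{ij}=1/d_j$ on edges. Both Perron vectors are proportional to $(d_i)$, so the speed is $\sum_id_i^2/(\sum_id_i)^2$. For $m=100$, the circle and the star have speeds

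$$\theta_-=\frac1{100},\qquad\theta_+=\frac{10396}{88804}\approx0.117.$$

Take $\alpha_k=1/(k+k_0)$ with $k_0\ge1$. At time $k$, use the circle if $\cos t_1^k>0$ and the star otherwise. This rule involves neither the problem data nor the iterates.

We have $t_1^k-\tau_k\to0$ and $\gamma_k\to0$. Thus, for fixed $\varepsilon$ and $N$ and all large $k$, the inequality $\cos\tau_k>\varepsilon$ forces the circle throughout $[k-N,k+N]$. Similarly, $\cos\tau_k<-\varepsilon$ forces the star. By Lemma C.2, $g$ approaches in mean the square wave that equals $1/\theta_-$ where $\cos s>0$ and $1/\theta_+$ elsewhere. Consequently,

$$R_n(1)\to R=\frac2\pi\cdot\frac{\theta_+-\theta_-}{\theta_++\theta_-}\approx0.536.$$

Start all agents for $(P_1)$ at $(1/2,0)$. Then $e_0=0$, and the constants in Lemmas 4.1 and 4.2 are uniform in $k_0$. Estimate (4.3) with $n=0$ gives $|\xi-1/2|^2\le C/k_0$. By (4.5), the averaged decision of every agent converges to

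$$R\operatorname{Re}\xi=R/2+O(k_0^{-1/2}),\qquad R/2\approx0.268.$$

The only feasible decision is $0$. For large $k_0$, the agents therefore agree on an infeasible limit, although the gap used in [8] is zero at every iteration. On the same run, Algorithm 1 converges to the solution.

## 6 Conclusions

With square-summable steps, the primal-dual tracking iterates approach a rotation driven by the network clock. Their usual averages fail exactly when the clock resonates with an excited frequency of the problem. Such failures are exceptional in Hausdorff dimension, can be typical in Baire category, and are removed by estimating the clock locally.

Two questions remain open. Theorem 4.3 gives no rate for a randomly scaled step-size. Also, step-sizes that are not square-summable lie outside the comparison (4.3) and need a different analysis.

## A Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1* Use the products $\Phi_A,\Phi_B$ of Lemma C.1, and put $r^s=\omega^{s+1}-A_s\omega^s$. The rows of $A_s\omega^s$ lie in $\Omega$, so $\|r^s\|\le\alpha_s\|\eta^s\|$. Because $\Omega$ is a product, this also holds for the $\lambda$-columns alone. Moreover, $\bar\omega^{s+1}-\bar\omega^s=\pi_{s+1}^\top r^s$. Unrolling (3.1) gives

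$$\omega^k-\mathbf 1\bar\omega^k=(\Phi_A(k,0)-\mathbf 1\pi_0^\top)(\omega^0-\mathbf 1\bar\omega^0)+\sum_{s<k}(\Phi_A(k,s+1)-\mathbf 1\pi_{s+1}^\top)r^s, \tag{A.1}$$

$$\begin{aligned}\eta^k-v_k\mathbf 1^\top\mathbf F(\omega^k)={}&(\Phi_B(k,0)-v_k\mathbf 1^\top)(\eta^0-v_0F(\bar\omega^0))\\&+\sum_{s<k}(\Phi_B(k,s+1)-v_k\mathbf 1^\top)(\mathbf F(\omega^{s+1})-\mathbf F(\omega^s)).\end{aligned} \tag{A.2}$$

The $h_i$ are bounded on $\mathcal X$, so (A.2) bounds the $\lambda$-columns of $\eta^k$, and hence those of $r^k$. Then (A.1) bounds the $\lambda$-columns of $\omega^k-\mathbf 1\bar\omega^k$. The $x$-columns of $r^k$ and $\omega^k-\mathbf 1\bar\omega^k$ are bounded by compactness. Since

$$\omega^{k+1}-\omega^k=(A_k-I)(\omega^k-\mathbf 1\bar\omega^k)+r^k, \tag{A.3}$$

both $\|\omega^{k+1}-\omega^k\|$ and $\|\bar\omega^{k+1}-\bar\omega^k\|$ are at most $C$.

Lipschitz continuity in (A.2) now gives $\|\eta^k\|\le C\Gamma_k$. This proves the first two estimates and shows that

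$$\|r^s\|\le C\alpha_s\Gamma_s\le C\alpha_s\Gamma_k(1+k-s),\qquad s\le k.$$

Substitute this into (A.1), then (A.3), then (A.2). We obtain

$$e_k+\|\omega^{k+1}-\omega^k\|\le C\Gamma_k\Big(e_0(k+1)\rho^k+\sum_{s\le k}(1+k-s)^2\rho^{k-s}\alpha_s\Big)\le C\Gamma_k\epsilon_k.$$

Finally, $\pi_k^\top t^k=\tau_k$. Formula (A.1) applies to $t^k$ with $r^s=\alpha_sv_s$ and gives the clock estimate. □

*Proof of Lemma 4.2* Put $y=A_k\omega^k$, so that $\pi_{k+1}^\top y=\bar\omega^k$. Convexity and nonexpansiveness give

$$\|\bar\omega^{k+1}-z\|^2\le\sum_i\pi_{k+1,i}\|y_i-z-\alpha_k\eta_i^k\|^2.$$

Here $\sum_i\pi_{k+1,i}\|y_i-z\|^2=\|\bar\omega^k-z\|^2+O(e_k^2)$. Also, $y_i=\bar\omega^k+O(e_k)$ and $\eta_i^k=v_{k,i}F(\bar\omega^k)+O(e_k)$. Expanding the square and using Lemma 4.1 proves (4.1) with the error term $C\Gamma_k(\Gamma_k+\|z\|)\epsilon_k^2$.

For $z\in\Omega^*$, the inner product in (4.1) is nonnegative. Hence

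$$1+\|\bar\omega^{k+1}-z\|^2\le(1+C\epsilon_k^2)(1+\|\bar\omega^k-z\|^2).$$

Thus $\Gamma_k$ is bounded, and both claims follow. □

## B Proof of Lemma 4.3

Split the iterations into consecutive blocks $[k_j,k_{j+1})$, starting at $k_1=0$. Each block is the shortest one whose step-size sum $\beta_j$ is at least $\sqrt{\alpha_{k_j}}$. Then

$$\beta_j\to0,\qquad\alpha_{k_j}=o(\beta_j),\qquad\sum_j\beta_j=\infty.$$

On block $j$, run the periodic sequence of speed $\theta_-$ if

$$T_{k_j}<\int_0^{t_1^{k_j}}g_*(s)\,ds,$$

and the one of speed $\theta_+$ otherwise. The number $t_1^{k_j}$ depends only on earlier matrices, so this defines a network.

By Lemma C.2, the partial sums of $\theta_k-\theta_\pm$ within a block are bounded, uniformly in $j$. Summation by parts gives

$$\tau_{k_{j+1}}-\tau_{k_j}=\theta_\pm\beta_j+O(\alpha_{k_j})=(\theta_\pm+o(1))\beta_j.$$

Set

$$\Delta_j=\int_0^{\tau_{k_j}}(g-g_*)\,ds=T_{k_j}-\int_0^{\tau_{k_j}}g_*\,ds.$$

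We have $\theta_-\sup g_*<1<\theta_+\inf g_*$. Hence there is $c_0>0$ such that, for large $j$, a slow block increases $\Delta_j$ by at least $c_0\beta_j$ and a fast block decreases it by at least $c_0\beta_j$. In either case $|\Delta_{j+1}-\Delta_j|\le C\beta_j$.

Since $t_1^k-\tau_k\to0$, the switching rule tests the sign of $\Delta_j+o(1)$. Fix $\varepsilon>0$. For large $j$, whenever $|\Delta_j|>\varepsilon$, the next block moves $\Delta_j$ toward zero by at least $c_0\beta_j$, and every move is smaller than $\varepsilon$. As $\sum_j\beta_j=\infty$, we eventually have $|\Delta_j|\le2\varepsilon$.

Thus $\Delta_j\to0$. Within block $j$ the integral changes by at most $C\beta_j$, which proves (4.7). □

## C Supporting Lemmas

Write $\Phi_A(k,s)=A_{k-1}\cdots A_s$ and $\Phi_B(k,s)=B_{k-1}\cdots B_s$, with the empty product equal to $I$.

**Lemma C.1** ([17, 19, 20]) *There are $C,\delta>0$ and $\rho\in(0,1)$, depending only on $m,N_0,\underline a$, and stochastic vectors $\pi_s$ with entries at least $\delta$, such that $\pi_{s+1}^\top A_s=\pi_s^\top$ and*

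$$\|\Phi_A(k,s)-\mathbf 1\pi_s^\top\|+\|\Phi_B(k,s)-v_k\mathbf 1^\top\|\le C\rho^{k-s},\qquad k\ge s.$$

**Lemma C.2** *If two networks with common constants agree on $[s,n)$, possibly after a time shift, then*

$$|\theta_k-\theta_k'|\le C(\rho^{k-s}+\rho^{n-k}),\qquad s\le k<n.$$

*Proof* By Lemma C.1, both $v_k$ and $v_k'$ are within $C\rho^{k-s}$ of a column of the common product $\Phi_B(k,s)$. Both $\pi_{k+1}$ and $\pi'_{k+1}$ are within $C\rho^{n-k-1}$ of a row of $\Phi_A(n,k+1)$. □

**Lemma C.3** ([3, Chap. III]) *Let $N_\Omega$ be the normal cone operator. The inclusion $\dot\phi\in-F(\phi)-N_\Omega(\phi)$ generates a continuous semigroup $S(t)$ of nonexpansive maps of $\Omega$, with fixed-point set $\Omega^*$. Its trajectories are Lipschitz, with $\|\dot\phi\|\le\|F(\phi)\|$ almost everywhere. For $y\in\Omega$ and $t\le t'$,*

$$\|\phi(t')-y\|^2\le\|\phi(t)-y\|^2-2\int_t^{t'}\langle F(y),\phi(s)-y\rangle\,ds. \tag{C.1}$$

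**Lemma C.4** ([5, Sect. 1.6]) *A nonexpansive map of a compact metric space onto itself is an isometry.*
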